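# Random EPI beyond Chord Flatness: the Undersampling Factor of an Arbitrary Response Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies, Puy, Vandergheynst and Wiaux proved that random echo-planar imaging (EPI) of $N$ voxels, undersampled by $p$, is a restricted isometry on a $d$-dimensional response cone whose chord flatness satisfies $\lambda^{-2}\gtrsim p^2d\log N$. We replace flatness and dimension by one number, the noise gain $\kappa$ of the cone. For every cone of responses of length $L\le N$, the largest undersampling factor at which a frame-wise acquisition can be a restricted isometry is of order $\kappa^{-2}$. Random EPI comes within a factor $\log^2L$ of this optimum, and that factor is sharp. When the chords are flat, a sign modulation removes it. For $d$-dimensional cones in generic position, $pd$ pulses suffice up to logarithms, whereas any condition $\lambda^{-2}\gtrsim pd$ requires $pd^2$.

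**Index terms:** compressed sensing, MR fingerprinting, restricted isometry, Rademacher averages.

## 1. Introduction

The paper [1] and its long version [2] give a compressed sensing account of Magnetic Resonance Fingerprinting [3]. It has three parts: (1) each voxel response lies on a cone in $\mathbb C^L$; (2) each frame records a randomly shifted comb in $k$-space; and (3) iterated projection recovers the images when the sampling has the restricted isometry property (RIP). The main theorem of [1] gives the RIP with constant $\delta$ and probability $1-\eta$ when
$$\lambda^{-2}\ge C\delta^{-2}p^2d\log(N/\delta\eta).\tag{1}$$
Later guarantees, such as those of [4], rest on this theorem.

Condition (1) is only sufficient. Even an optimal bound in terms of $\lambda$ and $d$ would describe just the worst cone with those parameters. It would not say how far a given cone can be undersampled, or whether another sampling pattern would do better.

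Here we answer both questions. We determine the best undersampling factor of every cone up to a constant, prove that random EPI nearly attains it, and find the exact order of its worst-case loss. We finish by translating these results into sequence lengths. The proofs are in the appendices.

The closest general results are sufficient conditions. Those for subsampled Fourier matrices [5–7] and block diagonal matrices [8] concern sparse vectors. Junge and Lee [9] treat models whose dual norm has type 2, with three logarithms, and $\kappa$ is a constant of the same kind. Srebro, Sridharan and Tewari [10] control squared losses by worst-case Rademacher averages, also with three logarithms. Our Lemma 2 is a variant of their key lemma. We also borrow the aliasing reduction from [2], the decomposition by amplitude from Bourgain and from Haviv and Regev [6], random modulation from spread spectrum sensing [11], and sample compression from [12].

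## 2. The response cone

### 2.1. Chords and flatness

Let $\mathcal C=\mathbb R_+\mathcal B\subset\mathbb C^L$ be a nonzero cone containing $0$. In [1], $\mathcal B$ is the Bloch response manifold; here it is arbitrary. An image sequence is a matrix $X\in\mathcal C^N$, with one row per voxel and one column per frame. Let $U$ be the set of unit vectors in $\mathcal C-\mathcal C$, the *unit chords*. Their flatness is $\lambda=\sup_{u\in U}\|u\|_\infty$.

Throughout, $\|\cdot\|_2$ is the Euclidean or Frobenius norm, $\epsilon_t$ are independent uniform signs, and products of vectors are entrywise. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2. The response of a matched filter to noise

Write $\|y\|_U=\sup_{u\in U}|\sum_ty_tu_t|$ for the largest output of a bank of filters matched to the chords.

**Definition 1.** The *noise gain* $\kappa$ of $\mathcal C$ is given by
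$$\kappa^2=\sup_{y\in\mathbb C^L,\ \|y\|_2=1}\mathbb E\|\epsilon y\|_U^2 .$$

Restricting $y$ to a single frame gives $\lambda^2$, so $L^{-1/2}\le\lambda\le\kappa\le1$.

Let $\mathcal Z_n$ be the set of $n\times L$ matrices with rows $c_iu_i$, where $u_i\in U$, $c_i\ge0$ and $\sum c_i^2\le1$. Suppose that within each row of a random matrix $V$ the entries are independent and symmetric. Different rows may be dependent. Each row $V_{i,:}$ has the law of $\epsilon V_{i,:}$, so Cauchy–Schwarz gives
$$\mathbb E\sup_{Z\in\mathcal Z_n}\Big|\sum_{i,t}V_{i,t}Z_{i,t}\Big|^2\le\sum_i\mathbb E\|V_{i,:}\|_U^2\le\kappa^2\,\mathbb E\|V\|_2^2.\tag{2}$$

## 3. Undersampled imaging

A *frame-wise acquisition* with undersampling factor $p=N/M$ is a map $h(X)_{:,t}=A_tX_{:,t}$, where every column of $A_t\in\mathbb C^{M\times N}$ has squared norm $1/p$. This includes every choice of $M$ unweighted $k$-space samples per frame, whether Cartesian, radial or spiral, with any phase modulation. The map has the RIP on $\mathcal C^N-\mathcal C^N$ with constant $\delta$ when
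$$\Delta:=\sup_{Z\in\mathcal Z_N}\big|\,p\|h(Z)\|_2^2-\|Z\|_2^2\,\big|\le\delta .$$

### 3.1. Random EPI

Let $p\ge2$ be an integer, and let $\zeta_1,\dots,\zeta_L$ be independent and uniform on $\{0,\dots,p-1\}$. In frame $t$, *random EPI* records the unitary DFT at the frequencies congruent to $\zeta_t$ modulo $p$. This is the operator of [1]. We work in one dimension; in two dimensions the same argument applies to all image columns at once.

In *modulated EPI*, the voxels $kM,\dots,(k+1)M-1$ are first multiplied by a common random sign $\xi_{k,t}$, drawn independently for each $0\le k<p$ and each frame.

**Theorem 1 (RIP from the noise gain).** *Let $\mathcal C$ be any cone and $0<\delta,\eta<1$. Put*
$$\ell=\log(ep\lambda^2L)\ \text{ for random EPI},\qquad \ell=\log(e\lambda^2L)\ \text{ for modulated EPI}.$$
*Then $\Delta\le\delta$ with probability at least $1-\eta$, provided that*
$$p\,\big(\kappa^2\ell^2+\lambda^2\log(1/\eta)\big)\le c\,\delta^2.\tag{3}$$

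Neither a dimension nor the image size appears in (3). Since $\lambda\le\kappa$, random EPI succeeds with probability at least $1-1/L$ as soon as $p\kappa^2\log^2(eL)\le c\delta^2$. For the flat chords considered in [1], where $\lambda\sim L^{-1/2}$, the factor $\ell$ is of order $\log p$ for random EPI and is bounded for modulated EPI.

### 3.2. Comparison with the best acquisition

The noise gain limits every frame-wise acquisition, including those designed for the cone, and this limit is attained.

**Theorem 2 (The optimal undersampling factor).** *Let $\mathcal C$ be any cone and $0<\delta<1$.*

*(i) If a frame-wise acquisition has $\Delta\le\delta$, then $p\kappa^2\le2\pi(1+\delta)$.*

*(ii) If $N\ge L$ and $p\kappa^2\le c\delta^2$, then some frame-wise acquisition has $\Delta\le\delta$.*

At fixed $\delta$, the optimal factor is therefore of order $\kappa^{-2}$. Part (ii) uses dense random encoding. By Theorem 1, modulated EPI already reaches the optimum up to a constant on every cone with flat chords, and random EPI loses at most $C\log^2(eL)$ on any cone. That loss does occur.

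**Theorem 3 (Sharpness for random EPI).** *Let $p\ge2$, $0<\delta\le1/10$ and $L\ge(p/\delta)^C$. There is a cone in $\mathbb C^L$ with*
$$p\kappa^2\log^2L\le C\delta^2$$
*on which random EPI has $\Delta>\delta$ with probability at least $1/2$.*

Thus the condition $\kappa^{-2}\ge C\delta^{-2}p\log^2L$ has the right order in $p$, $\delta$ and $L$ simultaneously.

## 4. Examples

### 4.1. Setting

We read the dimension in (1) as a net argument requires. The cone has *covering dimension* $d\ge1$ if, for all $0<r\le1$, the set $U$ can be covered by $(3/r)^d$ Euclidean balls of radius $r$.

**Proposition 1.**

*(a) If $\mathcal B$ is a dictionary of $P$ responses, then $\kappa^2\le C\lambda^2\log(2P)$.*

*(b) If $\mathcal C$ has covering dimension $d$, then $\kappa^2\le C\lambda^2d\log(e+1/(\lambda^2d))$.*

*(c) The image of such a cone under a Haar random unitary map satisfies $\kappa^2\le C(d+\log L)\log(eL)/L$ with probability at least $1-1/L$.*

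*(d) If $\mathcal C$ contains a $C^1$ manifold of real dimension $d$, then $\lambda^2\ge d/(2L)$.*

### 4.2. Resulting sequence lengths

Suppose that $\lambda^2L$ is at most a fixed power of $p$. By (b), random EPI has the RIP when
$$\lambda^{-2}\gtrsim\delta^{-2}p\,\big(d\log^2p\,\log(p/\delta)+\log(1/\eta)\big).$$
In this regime Theorem 1 contains the theorem of [1], with nearly linear dependence on $p$. For a dictionary with flat chords, (a) shows that modulated EPI needs only $L\gtrsim\delta^{-2}p\log(2P/\eta)$.

Theorem 1 also goes beyond what the product of flatness and dimension can give. Take a cone whose manifold and covering dimensions are both of order $d$. By (d), condition (1) forces $L\gtrsim p^2d^2$, and even $\lambda^{-2}\gtrsim pd$ would force $L\gtrsim pd^2$. By (c), for most rotations of the cone, random EPI has the RIP with high probability when
$$L\ge C\delta^{-2}p\,(d+\log L)\log^3L .$$
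This is optimal up to logarithms, because injectivity alone requires $ML\gtrsim Nd$, that is, $L\gtrsim pd$.

## 5. Conclusions

The noise gain determines how far a response cone can be undersampled while keeping the RIP. Random EPI, which uses no knowledge of the cone, is within a sharp factor $\log^2L$ of the best frame-wise acquisition.

Our lower bounds concern the RIP and do not exclude recovery by other means. The cones of Theorem 3 and Proposition 1(c) are not claimed to arise from the Bloch equations. For sequence design, the results identify $\kappa$ as the quantity that the excitation should make small.

## Appendix A. Standard tools

We use symmetrization, decoupling, and the Dudley and Sudakov–Fernique inequalities in their usual forms [13, 14]. We also use the following facts.

**(T1) Contraction.** For bounded $T\subset\mathbb R^n$ and 1-Lipschitz $f$, $\mathbb E\sup_T\sum\epsilon_tf(x_t)\le\mathbb E\sup_T\sum\epsilon_tx_t$ [13]. For bounded $T\subset\mathbb C^n$, vector contraction [15] gives $\mathbb E\sup_T\sum\epsilon_t|z_t|\le2\sqrt2\,\mathbb E\sup_T|\sum\epsilon_tz_t|$.

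**(T2) Concentration** [13]. A convex $\sigma$-Lipschitz function $\Phi$ of independent signs, or of independent standard Gaussians, satisfies $\mathbb Ee^{\theta(\Phi-\mathbb E\Phi)}\le e^{2\theta^2\sigma^2}$ for $\theta\ge0$. The expected maximum of $n$ such functions therefore exceeds their largest mean by at most $\sigma\sqrt{8\log n}$.

**(T3) Talagrand's inequality** [16]. Let $\Delta=\sup_W|\sum_tX_t(W)|$, where the processes $X_t$ are independent and centered, $|X_t(W)|\le a$ and $\sum_t\mathbb EX_t(W)^2\le a$. With probability at least $1-\eta$,
$$\Delta\le2\mathbb E\Delta+C\sqrt{a\log(1/\eta)}+Ca\log(1/\eta).$$

## Appendix B. Proof of Theorem 1

### B.1. One amplitude level

In the next two lemmas, $T\subset\mathbb R_+^L$ is bounded, contains $0$, and satisfies
$$\mathbb E\sup_{x\in T}\sum_{t\in S}\epsilon_tx_t\le K\sqrt{|S|}\qquad\text{for all }S\subset\{1,\dots,L\}.\tag{4}$$
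Let $n_s(x)$ be the number of entries of $x$ exceeding $s$, and put $\varphi_s(a)=\min(a,4s)^2-\min(a,2s)^2$.

**Lemma 1.** *If $0<s\le K$, $m>0$ and $n_s(x)\le m$ on $T$, then*
$$\mathbb E\sup_{x\in T}\sum_t\epsilon_t\varphi_s(x_t)\le CKs\sqrt{m\log(e+L/m)}.$$

*Proof.* The function $f=\varphi_s/(12s)$ is 1-Lipschitz, takes values in $[0,s]$ and vanishes on $[0,2s]$. If $m>L$, apply (T1). Otherwise set $m_i=16^{-i}m$ and $a_i=(2-2^{-i})s$.

For an index set $I$, let $T_i(I)$ consist of the $x\in T$ with at most $m_i$ entries in $I$ exceeding $a_i$. Define
$$\Phi_i(I)=\sup_{x\in T_i(I)}\sum_{t\in I}\epsilon_tf(x_t),\qquad E_i=\max_I\mathbb E\Phi_i(I).$$
We must bound $E_0$, and $E_i=0$ once $m_i<1$.

Fix $i$ and $I$, and write $A(x)=\{t\in I:x_t>a_{i+1}\}$. For each $Q\subset I$ choose $x^Q\in T_i(I)$ with $Q\subset A(x^Q)$, taking $x^Q=0$ if there is none. The set $B_Q=\{t\in I:x^Q_t>a_i\}$ has at most $m_i$ elements. Say that $Q$ *captures* $x\in T_i(I)$ if $|A(x)\setminus B_Q|\le m_{i+1}$. In that case $x\in T_{i+1}(I\setminus B_Q)$.

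Put $\gamma=a_{i+1}-a_i=2^{-i-1}s$, $k=(128K/\gamma)^2\ge1$ and $q=\min(1,k/m_i)$. Fix $x\in T_i(I)$, and form $Q$ by keeping each point of $A(x)$ independently with probability $q$. Let $g$ equal $1$ on $[0,a_i]$, equal $0$ on $[a_{i+1},\infty)$, and be linear in between. Since $g(x^Q_t)=0$ for $t\in Q$,
$$q\,|A(x)\setminus B_Q|\le\sup_{x'\in T}\sum_{t\in A(x)}\big(q-\mathbf 1_Q(t)\big)g(x'_t).$$
By symmetrization, (T1) and (4), the right side has mean at most $2K\gamma^{-1}\sqrt{qm_i}$. If $q<1$, this gives $\mathbb E|A(x)\setminus B_Q|\le m_i/64$. If $q=1$, the set is empty. Also $\mathbb E|Q|\le k$. By Markov's inequality, with probability at least $1/2$, the set $Q$ captures $x$ and $|Q|\le4k$.

Now let $\mathsf P$ be the law that keeps each point of $I$ independently with probability $qm_i/(2L)$. It does not depend on $x$. For $|Q|\le4k$,
$$\mathsf P(Q)\ge q^{|Q|}\,(m_i/2L)^{4k}e^{-k}.$$
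The previous law gave $Q$ probability at most $q^{|Q|}$. Hence every $x\in T_i(I)$ is captured with $\mathsf P$-probability at least $e^{-H}$, where $H=Ck\log(eL/m_i)$.

Let $\Phi_Q$ be the supremum of $\sum_{t\in I}\epsilon_tf(x_t)$ over the $x$ captured by $Q$. It is convex and $s\sqrt{m_i}$-Lipschitz. Splitting $I$ into $B_Q$ and $I\setminus B_Q$ gives $\mathbb E\Phi_Q\le K\sqrt{m_i}+E_{i+1}$. Moreover, for $\theta>0$,
$$e^{\theta\Phi_i(I)}\le e^H\sum_Q\mathsf P(Q)\,e^{\theta\Phi_Q}.$$
Take expectations, apply (T2) and Jensen's inequality, and optimize $\theta$. This gives
$$E_i-E_{i+1}\le K\sqrt{m_i}+s\sqrt{8m_iH}\le C2^{-i}K\sqrt{m\log(16^ieL/m)}.$$
Summing over $i$ proves the lemma. ∎

### B.2. Summing the levels

**Lemma 2.** *If $0<\tau\le K$, $R\ge1$ and $\|x\|_2\le R$ on $T$, then*
$$\mathbb E\sup_{x\in T}\sum_t\epsilon_t\min(x_t,\tau)^2\le CKR\Lambda,\qquad\Lambda=\log(e+\tau^2L).$$

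*Proof.* Put $s_j=2^{j-2}\tau$. Let $J\ge0$ be the least integer with $2^{-J}\tau\le L^{-1/2}$, so that $J\le C\Lambda$. Then
$$\min(a,\tau)^2=\min(a,2^{-J}\tau)^2+\sum_{-J<j\le0}\varphi_{s_j}(a).$$
By (T1), the first term contributes at most $2K$.

Fix one of the levels $s=s_j$. For $r\ge0$, put $m_r=2^rR^2/(\Lambda s^2)$, and let $\Phi_r\ge0$ be the supremum of $\sum_t\epsilon_t\varphi_s(x_t)$ over $\{x\in T:n_s(x)\le m_r\}$. Since $\log(e+L/m_r)\le2\Lambda$, Lemma 1 gives $\mathbb E\Phi_r\le CKR2^{r/2}$. The Lipschitz constant of $\Phi_r$ is at most $12s^2\sqrt{m_r}\le12KR2^{r/2}$. Thus $\mathbb E\Phi_r^4\le C(KR)^44^r$ by (T2).

For any $x\in T$, considering the least $r$ with $n_s(x)\le m_r$ shows that
$$\sum_t\epsilon_t\varphi_s(x_t)\le\frac{K\Lambda}{R}s^2n_s(x)+\Phi_0+\sum_{r\ge1}(\Phi_r-2^{r-1}KR)_+ .$$
The last two terms do not depend on $x$. Their mean is at most $CKR$, because $(z-a)_+\le z^4/a^3$ for $a>0$. Now sum over the $J$ levels and use $\sum_js_j^2n_{s_j}(x)\le\frac43R^2$. ∎

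### B.3. Random EPI

Index the voxels as $r+kM$, with $0\le r<M$ and $0\le k<p$. Put $\phi_{k,t}=e^{-2\pi ik\zeta_t/p}$, multiplied by $\xi_{k,t}$ in the modulated case. Parseval's identity in dimension $M$ gives
$$p\|h(Z)\|_2^2=\sum_r\sum_t\Big|\sum_k\phi_{k,t}Z_{r+kM,t}\Big|^2 .$$
The same operator acts on every group of $p$ aliased voxels. With $z_t(W)=\sum_k\phi_{k,t}W_{k,t}$, we have $\mathbb E|z_t(W)|^2=\|W_{:,t}\|_2^2$, and therefore
$$\Delta=\sup_{W\in\mathcal Z_p}\Big|\sum_t\big(|z_t(W)|^2-\mathbb E|z_t(W)|^2\big)\Big|.\tag{5}$$

Condition on $\phi$, and let $T=\{(|z_t(W)|)_t:W\in\mathcal Z_p\}$. By (T1) and (2), this set satisfies (4) with $K=3\sqrt p\,\kappa$. Its vectors have entries at most $\sqrt p\,\lambda\le K$ and norm at most $R=\sqrt{1+\Delta}$. Since $0\in T$, symmetrization gives
$$\mathbb E\Delta\le4\,\mathbb E\sup_{x\in T}\sum_t\epsilon_tx_t^2 .$$

For random EPI, Lemma 2 with $\tau=\sqrt p\,\lambda$ now yields
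$$\mathbb E\Delta\le CK\ell\sqrt{1+\mathbb E\Delta}+CK^2.\tag{6}$$
Hence $\mathbb E\Delta\le C(K\ell+K^2\ell^2)$. Applying (T3) to (5) with $a=p\lambda^2$ proves the theorem in this case.

### B.4. Modulated EPI

It remains to prove (6) with $\ell=\log(e\lambda^2L)$. We first bound the largest entries of the vectors in $T$.

For a unit vector $y$ and fixed $\zeta$, the quantity $\sup_W|\sum_ty_tz_t(W)|$ is a convex $\lambda$-Lipschitz function of $\xi$. By (2), its mean is at most $K$. Take a $\frac12$-net of the unit sphere on each support of size $m$. Together these nets have at most $(25eL/m)^m$ points.

Apply (T2) with a union bound over these points and over $m$. We obtain an absolute constant $C_1$ and a random variable $\Xi>0$, with $\Pr\{\Xi>C(K^2+\lambda^2u)\}\le e^{-u}$ for $u\ge0$, such that
$$\sum_{t\in S}x_t^2\le\Xi+C_1\lambda^2|S|\log(eL/|S|)\qquad\text{for all }x\in T,\ S\ne\emptyset.\tag{7}$$
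In particular, $\mathbb E\Xi\le CK^2$.

Put $\mu(s)=eL\exp(-s^2/(2C_1\lambda^2))$, and consider an $s$ with $\mu(s)\le L$. The function $m\log(eL/m)$ increases on $(0,L]$, so (7) implies
$$s^2n_s(x)\le\sum_{t:\,x_t>s}x_t^2\le\Xi+\tfrac12s^2\max\big(n_s(x),\mu(s)\big).$$
This leaves two alternatives.

- If $s^2\mu(s)\ge2\Xi$, then $n_s(x)\le\mu(s)$ for all $x\in T$.
- If $s^2\mu(s)<2\Xi$, then $\sum_{t:\,x_t>s}x_t^2\le2\Xi$ for all $x\in T$.

Let $\tau=C_2\lambda\sqrt\ell$, with $C_2$ a large absolute constant. Then $\log(e+\tau^2L)\le C\ell$. If $\tau\ge\sqrt p\,\lambda$, the argument of B.3 already gives (6). Otherwise write
$$a^2=\min(a,\tau)^2+\sum_{j\ge1}\varphi_{s_j}(a),\qquad s_j=2^{j-2}\tau ,$$
and note that $\mu(s_j)\le L$ for all $j\ge1$. By Lemma 2, the first term contributes at most $CKR\ell$.

Let $j^*\ge1$ be the first index at which the second alternative holds. The levels $j\ge j^*$ contribute at most $2\Xi$ in total. A level $j<j^*$ vanishes on $T$ if $s_j>K$, and is otherwise covered by Lemma 1 with $m=\mu(s_j)$. With $u_j=s_j/\lambda=2^{j-2}C_2\sqrt\ell$, these levels contribute at most
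$$CK\sqrt{\lambda^2L}\,\sum_{j\ge1}u_j^2e^{-u_j^2/(4C_1)}\le CK .$$
This proves (6), and (T3) concludes as before. ∎

## Appendix C. Proof of Theorem 2

*Part (i).* Fix a unit vector $y$. Let $G_t\in\mathbb C^M$ be independent standard complex Gaussian vectors, and put $V_{i,t}=y_tG_t^{\mathsf T}A_te_i$. Each row of $V$ has the law of $p^{-1/2}gy$, where $g$ is standard complex Gaussian in $\mathbb C^L$. For $Z\in\mathcal Z_N$, the RIP gives
$$\Big|\sum_{i,t}V_{i,t}Z_{i,t}\Big|^2=\Big|\sum_ty_tG_t^{\mathsf T}h(Z)_{:,t}\Big|^2\le\frac{1+\delta}{p}\sum_t|y_t|^2\|G_t\|_2^2 .$$

Let $\omega(v)=\sup_{u\in U}|\operatorname{Re}\sum_tv_tu_t|$. Since $U=-U$ and the rows of $Z$ can be chosen separately, the supremum of the left side is at least $\sum_i\omega(V_{i,:})^2$. Taking expectations gives $N\,\mathbb E\omega(gy)^2\le(1+\delta)M$.

Next, $\|v\|_U^2\le\omega(v)^2+\omega(iv)^2$, and $ig$ has the law of $g$. So $\mathbb E\|gy\|_U^2\le2(1+\delta)/p$. Given $\epsilon_t=\operatorname{sign}\operatorname{Re}g_t$, the mean of $g_t$ is $\epsilon_t/\sqrt\pi$. Jensen's inequality therefore gives $\mathbb E\|\epsilon y\|_U^2\le\pi\,\mathbb E\|gy\|_U^2$, which proves (i).

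*Part (ii).* Take $A_t=N^{-1/2}\Gamma_t$, where the matrices $\Gamma_t$ have independent uniform sign entries. Let $\mathcal Z'$ be the set of real parts and imaginary parts of members of $\mathcal Z_N$. For $Z\in\mathcal Z'$, the columns $Z_t$ have norm at most $\lambda$. Since $\Gamma_t$ is real, $\Delta\le2D$, where
$$D=\sup_{Z\in\mathcal Z'}\Big|M^{-1}\sum_t\|\Gamma_tZ_t\|_2^2-\|Z\|_2^2\Big|.$$
Decouple this chaos, and replace one copy of the signs by standard Gaussian matrices $G_t$. Since $0\in\mathcal Z'$, we obtain
$$M\,\mathbb ED\le C\,\mathbb E\sup_{Z\in\mathcal Z'}\sum_t\langle G_tZ_t,Y_t\rangle,\qquad Y_t=\Gamma_tZ_t.\tag{8}$$

Condition on $\Gamma$. Then $\|Y\|_2\le\rho:=\sqrt{M(1+D)}$. Let $\mathcal V$ be the set of vectors in $L^{-1/2}\mathbb Z_{\ge0}^L$ of norm at most $2$. It has at most $\binom{3L}{L}\le8^L$ elements, and every nonnegative vector of norm at most $1$ lies below one of them. So $\mathcal Z'$ is covered by the classes, indexed by $v,y\in\mathcal V$, on which
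$$\|Z_t\|_2\le\bar v_t:=\min(v_t,\lambda),\qquad\|Y_t\|_2\le\rho y_t\qquad\text{for all }t.$$

Within one class we argue as in Chevet's inequality. We have
$$\|Y_tZ_t^{\mathsf T}-Y'_tZ_t'^{\mathsf T}\|_2\le\rho y_t\|Z_t-Z'_t\|_2+\bar v_t\|Y_t-Y'_t\|_2 .$$
By the Sudakov–Fernique inequality and (2), the expected supremum over the class is at most $\sqrt2\,\big(2\rho\kappa\sqrt N+\Psi_v(\Gamma)\big)$. Here
$$\Psi_v(\Gamma)=\mathbb E_g\sup_{Z\in\mathcal Z'}\sum_t\bar v_t\langle\Gamma_t^{\mathsf T}g_t,Z_t\rangle ,$$
and the $g_t$ are independent standard Gaussian vectors in $\mathbb R^M$.

The supremum over a class is $\lambda\rho$-Lipschitz in $G$. By (T2), maximizing over the classes adds at most $C\lambda\rho\sqrt L$. The function $\Psi_v$ is sublinear and bounded by $\lambda\|\Gamma\|_2$, hence convex and $\lambda$-Lipschitz. By (2), its mean is at most $2\kappa\sqrt{MN}$. Thus $\mathbb E\max_v\Psi_v\le2\kappa\sqrt{MN}+C\lambda\sqrt L$.

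Insert these bounds into (8) and use $\lambda\sqrt L\le\kappa\sqrt N$. This gives $\mathbb ED\le C\sqrt p\,\kappa\sqrt{1+\mathbb ED}$. Hence $\mathbb E\Delta\le\delta$ when $c$ is small, and some realization has $\Delta\le\delta$. ∎

## Appendix D. Proof of Theorem 3

We build responses with about $\log L$ amplitude levels. Each level is free to select frames on which the shift $0$ is over-represented. A code ties each level to the earlier ones, so that noise can be matched at only a bounded number of levels.

Put
$$n=\lfloor L^{1/8}\rfloor,\quad J=\lfloor\log_8n\rfloor,\quad r_0=\lceil\log_2J\rceil,\quad v_j=8^jn,\quad b=\Big\lfloor\frac{p\log n}{200\,\delta^2}\Big\rfloor .$$
The hypothesis on $L$ lets us assume that $n$ exceeds any required absolute constant and that $b\le n$. Note that $\sum_{j\le J}v_j\le2n^2$. We write $[n]=\{1,\dots,n\}$.

### D.1. Construction

Consider the tree whose nodes at depth $j\le J$ are the tuples $\sigma=(w^1,\dots,w^j)$ with $w^l\in[n]^{v_l}$. For $1\le r\le r_0$, put $q_r=\lceil3\cdot4^rn^{2^{1-r}}\rceil$.

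Fix $j>r$. There are at most $n^{2\cdot8^{-r}v_j}$ nodes at depth $j-r$. By Chernoff's bound, the fraction of $[q_r]^{v_j}$ that agrees with a given word in at least $4^{-r}v_j$ places is at most
$$(e4^r/q_r)^{4^{-r}v_j}<n^{-2\cdot8^{-r}v_j}.$$
The greedy Gilbert–Varshamov procedure therefore assigns to these nodes words that pairwise agree in fewer than $4^{-r}v_j$ places.

For a node $\sigma$ at depth $j$, stack the words of its ancestors at depths $j-1,\dots,j-r_0$, using a constant word when $r\ge j$. This gives a word $c(\sigma)\in\Sigma^{v_j}$, where $|\Sigma|=\prod_rq_r\le n^3$. It depends only on the parent of $\sigma$.

For every $(j,i,c,w)$ with $j\in[J]$, $i\in[v_j]$, $c\in\Sigma$ and $w\in[n]$, reserve a separate *block* of $b$ frames. This uses at most $2bn^6\le L/2$ frames. In the space indexed by blocks, let $e_\sigma$ be the unit vector equal to $v_j^{-1/2}$ on the blocks $(j,i,c_i(\sigma),w^j_i)$, $i\in[v_j]$. For two nodes at depth $j>r$, with $r\le r_0$,
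$$\langle e_\sigma,e_{\sigma'}\rangle\le4^{-r}\quad\text{if their ancestors at depth }j-r\text{ differ}.\tag{9}$$

A path $\sigma_1,\dots,\sigma_J$ defines a unit vector $x\in\mathbb R^L$ by repeating each entry of $(Jb)^{-1/2}\sum_je_{\sigma_j}$ across its block. There are at most $e^{n^3}$ paths.

On the remaining $L'\ge L/2$ frames, give each path a *tag* $x^\circ$ with entries $\pm L'^{-1/2}$, such that the tags of distinct paths have inner product at most $1/2$. Random signs achieve this, by Hoeffding's inequality. Let $\mathcal B$ consist of the unit vectors $(x+x^\circ)/\sqrt2$.

### D.2. The noise gain

We claim that every unit vector $y$ indexed by blocks satisfies
$$\mathbb E\max_{\text{paths}}\Big|\sum_j\langle\epsilon y,e_{\sigma_j}\rangle\Big|^2\le36.\tag{10}$$

For $1\le r\le r_0$, call $\sigma$ *$r$-heavy* if $\langle|y|,e_\sigma\rangle>2^{1-r}$. Suppose that $k$ such nodes at depth $j>r$ have distinct ancestors at depth $j-r$. As in the Johnson bound, (9) gives
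$$k^24^{1-r}<\Big\|\sum e_\sigma\Big\|_2^2\le k+k^24^{-r},$$
so $k<4^r$. Mark the root, and mark the ancestor at depth $j-r$ of every $r$-heavy node at depth $j>r$. At most $CJ^3$ nodes are marked.

Let $l$ be the depth of the deepest marked node on a given path. For $j\ge l+2$, the node $\sigma_j$ cannot be $r$-heavy for $r=\min(j-l-1,r_0)$. Consequently
$$\sum_{j>l}\langle|y|,e_{\sigma_j}\rangle\le1+\sum_{r\ge1}2^{1-r}+J2^{1-r_0}\le5 .$$
The part $j\le l$ is one of at most $CJ^3$ Rademacher sums, each with second moment at most $1/n$. Their maximum has second moment at most $CJ^3/n\le1$. This proves (10).

Now let $y\in\mathbb C^L$ be a unit vector. The sums of $\epsilon_ty_t$ over the blocks are independent and symmetric, with total second moment at most $1$. Randomizing their signs and applying (10) conditionally gives
$$\mathbb E\max_x|\langle\epsilon y,x\rangle|^2\le\frac{36}{Jb}.$$
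For the tags, the subgaussian maximal inequality gives $\mathbb E\max|\langle\epsilon y,x^\circ\rangle|^2\le Cn^3/L\le1/(Jb)$.

Distinct $\beta,\beta'\in\mathcal B$ have inner product at most $3/4$. For $\alpha,\alpha'\ge0$, it follows that $\|\alpha\beta-\alpha'\beta'\|_2^2\ge(\alpha+\alpha')^2/8$. Hence $\|\cdot\|_U\le\sqrt8\max_\beta|\langle\cdot,\beta\rangle|$, and
$$\kappa^2\le\frac{C}{Jb}\le\frac{C\delta^2}{p\log^2L}.$$

### D.3. Failure of the RIP

Call a block *rich* if at least $(1+4\delta)b/p$ of its frames have $\zeta_t=0$. Let $\theta$ be the probability of this event.

To bound $\theta$ from below, change the probability of $\zeta_t=0$ to $(1+5\delta)/p\le3/4$. By Chebyshev's inequality, the block is then rich with probability at least $1-\frac{3p}{2\delta^2b}\ge\frac12$. The relative entropy of this change is at most $50\delta^2b/p$. The data processing inequality gives
$$\tfrac12\log(1/\theta)\le50\delta^2b/p+\log2,$$
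so $\theta\ge\frac14n^{-1/2}$.

There are at most $2n^5$ triples $(j,i,c)$, each with $n$ independent blocks. With probability at least $1-2n^5e^{-\sqrt n/4}\ge3/4$, every triple has a rich block. Since $c(\sigma)$ depends only on the parent, we can then choose $w^1,\dots,w^J$ in turn so that the path uses only rich blocks.

By Chebyshev's inequality, with probability at least $3/4$, at least $(1-\delta)L'/p$ of the tag frames have $\zeta_t=0$. On both events, let $\beta$ be the response of the rich path, and let all $p$ rows of $W$ equal $\beta/\sqrt p$. Then $\|W\|_2=1$ and $z_t(W)=\sqrt p\,\beta_t\mathbf 1\{\zeta_t=0\}$. Thus
$$\sum_t|z_t(W)|^2\ge\tfrac12(1+4\delta)+\tfrac12(1-\delta)>1+\delta ,$$
and $\Delta>\delta$ by (5). ∎

## Appendix E. Proof of Proposition 1

(a) The chords formed from an ordered pair of responses fill a planar sector of angle less than $\pi$, or lie on a line. Bisect each sector. Every unit chord is then a combination, with coefficients in $[0,1]$, of two among at most $3P^2$ fixed unit chords. For each of these and each unit $y$, the sum $\sum_t\epsilon_ty_tu_t$ is subgaussian with parameter at most $\lambda$. The maximal inequality gives the bound.

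(b) The $\lceil d\rceil$ largest entries of a unit vector $y$ contribute at most $\lambda\sqrt{2d}$. The others have modulus at most $d^{-1/2}$. They define a process on $U$ with subgaussian increments of size at most $\min(2\lambda,d^{-1/2}\|u-u'\|_2)$. Dudley's inequality and (T2) bound the root mean square of its supremum by
$$C\lambda+C\int_0^{2\lambda}\sqrt{d\log\big(3+3/(r\sqrt d)\big)}\,dr\le C\lambda\sqrt{d\log\big(e+1/(\lambda^2d)\big)}.$$

(c) For a Haar unitary matrix $Q$, put $f_S(Q)=(\mathbb E_\epsilon\|Q(\epsilon\mathbf 1_S)\|_U^2)^{1/2}$. Dudley's inequality gives $\mathbb E\|g\|_U^2\le Cd$ for a standard complex Gaussian $g$. By rotation invariance, $\mathbb Ef_S\le\sqrt{Cd|S|/L}$.

The function $f_S$ is 1-Lipschitz in the Frobenius norm. Any such function of $Q$ exceeds its mean by $r$ with probability at most $e^{-cLr^2}$ [17]. A union bound shows that, with probability at least $1-1/L$,
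$$f_S\le C\sqrt{|S|(d+\log L)/L}\qquad\text{for all }S.$$

Let $y$ be nonnegative with $\|y\|_2\le1$ and decreasing rearrangement $y^*$, and set $y^*_{L+1}=0$. Then $y=\sum_m(y^*_m-y^*_{m+1})\mathbf 1_{S_m}$ with $|S_m|=m$, and
$$\sum_m(y^*_m-y^*_{m+1})\sqrt m\le\sum_m y^*_m/\sqrt m\le\sqrt{\log(eL)}.$$
For complex $y$, apply this decomposition and the triangle inequality to $|\operatorname{Re}y|$ and $|\operatorname{Im}y|$.

(d) Unit tangent vectors are limits of unit chords. The orthogonal projector $\Pi$ onto a tangent space in $\mathbb R^{2L}$ has trace $d$, so some coordinate vector $e$ satisfies $\|\Pi e\|_2^2\ge d/(2L)$. The unit tangent vector $\Pi e/\|\Pi e\|_2$ has a real coordinate equal to $\|\Pi e\|_2$. ∎
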